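\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,cite}
\newtheorem{dfn}{Definition}
\newtheorem{asm}{Assumption}
\newtheorem{prp}{Proposition}
\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\cav}{cav}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\title{Randomized gradient adaptation is asymptotically minimax optimal for sampled systems with convex drift models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Stabilizing reinforcement learning for partially unknown systems can be built from a critic and a gradient law for the parameter estimate. We ask how much this architecture loses against the best possible controller. The system is Lipschitz and affine in a parameter from a compact convex set. An adversary moves the parameter at random, pays a convex price for the conditional mean of each move and for the final value, and may use zero-mean jumps. We show that, on any finite horizon, a randomized gradient law is minimax optimal up to $O(\sqrt\delta)$, where $\delta$ is the sampling period, even among controllers that measure the parameter. The order $\sqrt\delta$ is sharp, and randomization is necessary. The controller stores one number per parameter, and its critic solves a Bellman equation in the state and the parameter alone. No adaptive control Lyapunov function, excitation or smoothness of the value is assumed. For drift models given by convex constraints, dynamics vanishing at the origin and quadratic-type costs, we also treat the infinite horizon: if gain scheduling achieves a quadratic cost bound, then under fast sampling the adaptive controller stabilizes the system at asymptotically the same optimal cost.
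\end{abstract}

\section{Introduction}

Reinforcement learning seeks controllers of least accumulated cost. Adaptive control seeks stability when parameters of the model are unknown. Beckenbach, Osinenko and Streif \cite{BOS} joined the two in a sampled setting. In their scheme, the gradient of a critic $\hat J$ drives the estimate through
\begin{equation}\label{eq:classic}
\hat\theta_{k+1}=\hat\theta_k+\delta\,\Gamma\tau_k,\qquad \tau_k=F^\top\nabla_x\hat J,
\end{equation}
where $F$ is the regressor of the system. The critic plus a quadratic estimation error is used as a Lyapunov function. The scheme needs an adaptive control Lyapunov function to be given, an issue that \cite{BOS} leaves open, and its cost is assessed by simulation.

This raises two questions. Which function should the critic be when no such Lyapunov function is supplied? And how much is lost by compressing all data into a recursion as simple as \eqref{eq:classic}? A competing controller could probe, identify the system and remember everything. This paper answers both questions for worst-case cost under a broad class of parameter drifts.

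\subsubsection*{Related work}

\paragraph{Adaptive Control}
Adaptive control Lyapunov functions are due to Krsti\'c and Kokotovi\'c \cite{KK}. The associated designs can be made inverse optimal \cite{LiK}, that is, optimal for a cost derived from the design. Lopez and Slotine \cite{LS} combine differentiable known-parameter value functions with a gradient law of variable gain, and leave a rigorous analysis of the loss in cost to future work. Leakage and projection are the usual additions to gradient laws when parameters vary \cite{IS}.

\paragraph{Minimax Control}
Minimax problems with hidden variables lead in general to infinite-dimensional information states \cite{JBE}. Worst-case certainty equivalence reduces them to state feedback when the value is smooth and the worst case is unique \cite{BB}; see \cite{DB} for adaptive control. Rantzer \cite{R1,R2} uses Bellman equations in the state and accumulated data, with explicit solutions for special linear classes. Ho \cite{Ho} finds the exact value of a scalar adversarial problem. Those works treat constant parameters with additive disturbances, so their results and ours do not contain each other.

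\paragraph{Gain Scheduling}
Blanchini \cite{Bl} showed, for continuous-time linear systems under a convexity assumption, that measuring an arbitrarily varying parameter does not help stabilization. This is the closest precedent for our conclusion. We treat costs, nonlinear systems and restricted drifts. In robot learning it is common to train a policy with access to the parameter and to deploy it with an estimator \cite{RMA}. Our results give a training problem for which access to the parameter can be removed at vanishing loss.

\paragraph{Games with Incomplete Information}
Our tools come from this area. Concavification is due to Aumann and Maschler \cite{AM}. Letting the uninformed player carry a vector of payoffs goes back to Blackwell \cite{Bw} and to De Meyer's dual game \cite{DM}. Differential games are treated in \cite{Ca,CR}. We combine these ideas with the extremal shift of \cite{KS} and the inf-convolution of \cite{CLSS}, in order to handle a hidden variable that moves and that drives the observed state.

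\subsubsection*{Contribution}

For Lipschitz systems that are affine in the parameter (Assumption~\ref{asm:sys}) and convex drift models (Assumption~\ref{asm:drift}), the main result reads as follows.
\begin{itemize}
\item[] On a finite horizon, a randomized gradient law achieves, up to $O(\sqrt\delta)$, the least worst-case cost of any controller, including controllers that measure the parameter.
\end{itemize}
The error bound depends neither on the drift model nor on the number of parameters (Theorem~\ref{thm:main}). The law \eqref{eq:classic}, leakage and a projection-type rule arise, each with an added zero-mean jump, from three particular drift models. Theorem~\ref{thm:stab} gives stabilization and asymptotically optimal infinite-horizon cost for drift models given by constraints, when the dynamics vanish at the origin and gain scheduling achieves a quadratic cost bound. The critic is computed from the model. We make no claim about learning it along a single trajectory.

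Section~\ref{sec:pre} sets up the problem and the algorithm. Section~\ref{sec:main} states the results. Section~\ref{sec:case} shows that the rate cannot be improved, and that neither the randomization nor the zero-mean moves of the parameter can be dropped. Proofs are in the appendix.

\subsubsection*{Notation}
The Euclidean norm is $\|\cdot\|$, and $\|z\|_H^2=z^\top Hz$. The slope of an affine function $\ell$ on $\R^p$ is $\nabla\ell$. We write u.s.c.\ and l.s.c.\ for upper and lower semicontinuous, and set $\sign 0=1$. Every random draw has finitely many outcomes.

\section{Preliminaries}\label{sec:pre}

\subsection{Problem Setup}

Consider
\begin{equation}\label{eq:sys}
\dot x=\F(x,u,\theta):=f(x,u)+F(x,u)\theta,
\end{equation}
with state $x\in\R^n$, input $u$ in a nonempty set $\U$, and parameter $\theta$ in a nonempty compact convex set $\Theta\subset\R^p$. The running cost is $r(x,u)\ge0$. Unlike in \cite{BOS}, the input gain may be uncertain.

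Fix $\omega_0\ge0$ and put $\omega(x)=\omega_0+\|x\|$. A function $h$ on $\R^n$ is called \emph{$K$-regular} if
\[
|h(x)-h(y)|\le K\big(\omega(x)+\omega(y)\big)\|x-y\|\quad\forall x,y.
\]
Quadratic forms are regular, and so are Lipschitz functions if $\omega_0>0$.

\subsection{Sample-and-Hold Framework}

Input and parameter are held over periods of length $\delta$. Let $X(x,u,\theta)$ be the state reached from $x$ after one period.

\begin{asm}\label{asm:sys}
The map $X$ is continuous in $\theta$. There is $L\ge1$, with $\delta\le1/(4L)$, such that $r(\cdot,u)$ is $L$-regular and
\begin{align*}
\|\F(x,u,\theta)\|&\le L\omega(x),\\
\|X(x,u,\theta)-x-\delta\F(x,u,\theta)\|&\le L\delta^2\omega(x),\\
\|X(x,u,\theta)-X(y,u,\theta)\|&\le(1+L\delta)\|x-y\|
\end{align*}
for all $x,y,u,\theta$.
\end{asm}

It follows that $\|X(x,u,\theta)-x\|\le2L\delta\omega(x)$, and hence
\begin{equation}\label{eq:growth}
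(1-2L\delta)\omega(x)\le\omega(X(x,u,\theta))\le(1+2L\delta)\omega(x).
\end{equation}
We always take $\omega(x_0)>0$, so $\omega$ stays positive along trajectories.

\begin{rem}\label{rem:scope}
By Gronwall's inequality, the conditions on the dynamics hold with $L$ independent of small $\delta$ in two standard cases.

i) The field $\F$ is Lipschitz in $x$ and bounded at $x=0$, uniformly in $(u,\theta)$. Take $\omega_0=1$. On a finite horizon, local Lipschitz bounds suffice if the reachable set is bounded.

ii) The system is $\dot x=f_0(x)+F_0(x)\theta+G(\theta)v$, with $G$ affine and $f_0,F_0$ globally Lipschitz and zero at the origin. The held input is $v=\|x_k\|u_k$ with $\U$ bounded. Take $\omega_0=0$, and let $\F$ be the right-hand side at $v=\|x\|u$. This covers all linear systems with matrices affine in $\theta$, and costs quadratic in $(x,v)$.
\end{rem}

\subsection{Drift Models}

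The parameter is chosen by an adversary, whose strategy we call a \emph{drift}. The adversary first picks any $\theta_0\in\Theta$. Round $k$ then runs as follows.
\begin{enumerate}
\item Knowing the whole past, including the controller's earlier draws, the adversary draws $\theta_{k+1}\in\Theta$ from a distribution with some mean $m_k$. It pays $C_k=C(\theta_k,m_k)$, which must be finite.
\item The controller draws $u_k$, and $x_{k+1}=X(x_k,u_k,\theta_{k+1})$.
\end{enumerate}
An \emph{adaptive} controller sees $x_0,\dots,x_k$ and its own earlier draws. A \emph{scheduled} controller also sees $\theta_0,\dots,\theta_{k+1}$. Both may have unlimited memory. At the end, the adversary pays $\psi(\theta_N)$.

\begin{asm}\label{asm:drift}
The price $C:\Theta\times\Theta\to[0,\infty]$ is jointly convex and l.s.c., and $C(\theta,\theta)$ is bounded on $\Theta$. The price $\psi:\Theta\to[0,\infty)$ is convex and continuous. Both may depend on $\delta$.
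\end{asm}

Constant parameters are thus always admissible. In the following examples, $\psi_\Gamma(\theta)=\frac12\|\theta-\hat\theta_0\|^2_{\Gamma^{-1}}$ for a positive definite $\Gamma$ and an initial guess $\hat\theta_0$, and $\sigma,\lambda,\rho\ge0$.
\begin{itemize}
\item[(A)] \emph{Random walk:} $C=0$ if $m=\theta$, $C=\infty$ otherwise, and $\psi=\psi_\Gamma$.
\item[(B)] \emph{Running price:} as in (A), but $C(\theta,\theta)=\delta\sigma\psi_\Gamma(\theta)$.
\item[(C)] \emph{Path length:} $C=\lambda\|m-\theta\|$ and $\psi=\psi_\Gamma$.
\item[(D)] \emph{Bounded mean rate:} $C=0$ if $\|m-\theta\|\le\rho\delta$, $C=\infty$ otherwise, and $\psi=0$.
\item[(E)] \emph{Arbitrary variation:} $C=0$ and $\psi=0$.
\end{itemize}
A model with $C\in\{0,\infty\}$ and $\psi=0$, such as (D) or (E), is called a \emph{constraint model}.

Write $r_k=r(x_k,u_k)$. For a horizon $T=N\delta$ and a terminal cost $\alpha$, the \emph{worst-case cost} of a controller is
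\begin{equation}\label{eq:game}
\sup_{\text{drifts}}\E\Big[\sum_{k<N}(\delta r_k-C_k)+\alpha(x_N)-\psi(\theta_N)\Big].
\end{equation}
Its infima over adaptive and over scheduled controllers are denoted by $v^{\rm a}(x_0)$ and $v^{\rm s}(x_0)$. Clearly $v^{\rm s}\le v^{\rm a}$. In model (A), worst-case cost $v$ implies the familiar bound $v+\frac12\|\theta-\hat\theta_0\|^2_{\Gamma^{-1}}$ on the expected cost for every constant $\theta$.

\subsection{The Critic}

Let $\W_K$ be the set of functions $W:\R^n\times\Theta\to\R$ that are $K$-regular in $x$ for each $\theta$, and bounded, concave and u.s.c.\ in $\theta$ for each $x$. Let $\cav$ denote the least concave majorant in $\theta$ on $\Theta$. Define
\begin{align}
\A W(x,\theta)&=\inf_{u\in\U}\big[\delta r(x,u)+W(X(x,u,\theta),\theta)\big],\label{eq:A}\\
\T W(x,\theta)&=\max_{m\in\Theta}\big[(\cav\A W)(x,m)-C(\theta,m)\big].\label{eq:T}
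\end{align}
Here $\A$ is the ordinary Bellman operator for a known parameter.

\begin{dfn}
Let $K\ge1$. A \emph{$K$-critic} is a finite or infinite sequence $W_0,W_1,\ldots$ in $\W_K$ with $\T W_{k+1}\le W_k$.
\end{dfn}

A critic need not be differentiable. We regularize it with the kernel $\kappa(z)=2K\|z\|^2/\sqrt\delta$:
\begin{equation}\label{eq:Q}
Q_k(x,\theta)=\min_{y\in\R^n}\big[W_k(y,\theta)+\kappa(x-y)\big].
\end{equation}

\subsection{Algorithm}\label{sec:alg}

Fix a $K$-critic. Apart from the time index, the controller's memory is a vector $b_k\in\R^p$, with $b_0=0$. It stands for the lowest affine majorant of $Q_k(x_k,\cdot)$ with that slope,
\begin{equation}\label{eq:ell}
\ell_k(\theta)=b_k^\top\theta+\max_{\theta'\in\Theta}\big[Q_k(x_k,\theta')-b_k^\top\theta'\big].
\end{equation}
One may read $\ell_k(\theta)$ as the remaining budget if the current parameter is $\theta$.

In round $k$, write $x=x_k$ and $\omega=\omega(x_k)$, and put
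\begin{align}
\eta&=KL^2\delta^{3/2}\omega^2,\notag\\
P(m)&=\min_{\|y-x\|\le2\sqrt\delta\omega}\big[(\cav\A W_{k+1})(y,m)+\kappa(x-y)\big].\label{eq:P}
\end{align}

\emph{Step 1 (drift correction).} Choose an affine $\tilde\ell$ with
\begin{equation}\label{eq:sandwich}
P(m)\le\tilde\ell(m)\le\ell_k(\theta)+C(\theta,m)+\eta\quad\forall\theta,m\in\Theta.
\end{equation}

\emph{Step 2 (certainty-equivalent proposals).} For each $\vartheta\in\Theta$, let $y$ attain the minimum in $P(\vartheta)$. Let $u_\vartheta$ attain $\A W_{k+1}(y,\vartheta)$ up to $\eta$, and put $z_\vartheta=X(y,u_\vartheta,\vartheta)$. Choose an affine $h_\vartheta\ge W_{k+1}(z_\vartheta,\cdot)$ on $\Theta$ with $h_\vartheta(\vartheta)\le W_{k+1}(z_\vartheta,\vartheta)+\eta$. Set
\begin{align*}
\tau_\vartheta&=F(x,u_\vartheta)^\top\nabla\kappa\big(X(x,u_\vartheta,\vartheta)-z_\vartheta\big),\\
B_\vartheta(\theta)&=\delta r(y,u_\vartheta)+\kappa(x-y)+h_\vartheta(\theta)+\delta\tau_\vartheta^\top(\theta-\vartheta).
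\end{align*}

\emph{Step 3 (lottery).} Choose a probability distribution $\pi$ on at most $p+1$ points of $\Theta$ such that
\begin{equation}\label{eq:lottery}
\bar B:=\sum_\vartheta\pi(\vartheta)B_\vartheta\le\tilde\ell+3\eta\quad\text{on }\Theta.
\end{equation}

\emph{Step 4 (action and adaptation).} Draw $\vartheta$ from $\pi$, apply $u_k=u_\vartheta$, and set
\begin{equation}\label{eq:update}
b_{k+1}=\nabla\tilde\ell-\delta\tau_k+\zeta_k,
\end{equation}
where $\tau_k=\tau_\vartheta$ and $\zeta_k=\nabla B_\vartheta-\nabla\bar B$.

No step uses the true parameter. The jump $\zeta_k$ has conditional mean zero, and it vanishes when $\pi$ is a point mass. As in \eqref{eq:classic}, $\tau_k$ is the transposed regressor times a gradient. It is the gradient, at the predicted next state, of the smooth upper bound $W_{k+1}(z_\vartheta,\vartheta)+\kappa(\cdot-z_\vartheta)$ of $Q_{k+1}(\cdot,\vartheta)$.

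\section{Main Results}\label{sec:main}

Assumptions~\ref{asm:sys} and~\ref{asm:drift} hold throughout this section.

\subsection{Technical preliminaries}

The first lemma is dynamic programming for scheduled controllers.

\begin{lem}\label{lem:dp}
The operator $\T$ is monotone and maps $\W_K$ into $\W_{K'}$, where $K'+1=e^{3L\delta}(K+1)$. For $W\in\W_K$,
\[
\T^NW(x_0,\theta_0)=\inf\sup\E\Big[\sum_{k<N}(\delta r_k-C_k)+W(x_N,\theta_N)\Big].
\]
The infimum is over scheduled controllers, and the supremum is over drifts starting at $\theta_0$.
\end{lem}

The second lemma is the core of the paper. It recovers the Bellman inequality without access to the parameter. Let $\E_k$ denote expectation given everything before round $k$.

\begin{lem}\label{lem:step}
For every $K$-critic, all choices in the algorithm can be made. Against every drift,
\begin{multline}\label{eq:step}
\E_k\big[\delta r_k+\ell_{k+1}(\theta_{k+1})\big]\\
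\le\ell_k(\theta_k)+C_k+100KL^2\delta^{3/2}\omega(x_k)^2.
\end{multline}
Moreover, $W_k-K\sqrt\delta\,\omega^2\le Q_k\le W_k$.
\end{lem}

\subsection{Minimax Optimality}

\begin{thm}\label{thm:main}
Let $\alpha$ be $L$-regular and $T=N\delta$. Put $W_k=\T^{N-k}(\alpha-\psi)$ and $K=(L+1)e^{3LT}$. Then $W_0,\dots,W_N$ is a $K$-critic, and
\[
v^{\rm s}(x_0)=\max_{\theta\in\Theta}W_0(x_0,\theta).
\]
With this critic, the algorithm has worst-case cost at most $v^{\rm s}(x_0)+c\,\omega(x_0)^2\sqrt\delta$, where
\[
c=(L+1)(1+100L^2T)e^{7LT}.
\]
In particular,
\[
0\le v^{\rm a}(x_0)-v^{\rm s}(x_0)\le c\,\omega(x_0)^2\sqrt\delta.
\]
\end{thm}

The proof has three parts. Convexity of the price allows an affine function to be inserted in \eqref{eq:sandwich}, and zero-mean moves of the parameter do not change the expectation of an affine function. Next, over one period each proposal costs at most an affine function of the true parameter, up to $O(\delta^{3/2})$. Finally, each proposal meets the budget at its own parameter, so some lottery meets it at all parameters at once.

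When the concavification is inactive, the theorem also solves the problem with a constant parameter. Let $J_j=\A^j\alpha$ be the optimal $j$-step cost for a known constant parameter.

\begin{cor}\label{cor:const}
In Theorem~\ref{thm:main}, take model (A) and suppose that $J_j(x,\cdot)-\psi_\Gamma$ is concave for all $x$ and $j\le N$. Then the algorithm is also minimax optimal, up to $c\,\omega(x_0)^2\sqrt\delta$, when the supremum in \eqref{eq:game} is over constant parameters only.
\end{cor}

The hypothesis holds if the cost of every open-loop input sequence of length at most $N$, from every state, has a Hessian in $\theta$ bounded above by $\Gamma^{-1}$. Neither differentiability of $J_j$ nor uniqueness of the worst parameter is needed.

\subsection{Stability}

Every infinite critic that is bounded below by $-\psi$ gives a guarantee for all times.

\begin{prp}\label{prp:cert}
Let $(W_k)_{k\ge0}$ be a $K$-critic with $W_k\ge-\psi$, and put $\gamma=100KL^2\sqrt\delta$. For every drift and every $N$, the algorithm satisfies
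\begin{multline*}
\E\sum_{k<N}\delta\big(r_k-\gamma\omega(x_k)^2\big)\\
\le\max_{\theta\in\Theta}W_0(x_0,\theta)+\E\Big[\sum_{k<N}C_k+\psi(\theta_N)\Big].
\end{multline*}
\end{prp}

For constraint models, no critic has to be assumed. Let
\[
v^{\rm s}_\infty(x_0)=\inf_{\text{scheduled}}\ \sup_{\text{drifts}}\ \E\sum_{k=0}^\infty\delta r_k .
\]

\begin{thm}\label{thm:stab}
Given $L\ge1$ and $M,r_*>0$, there are $\bar\delta,\bar c>0$ with the following property. Take a constraint model, $\omega_0=0$, $r(x,u)\ge r_*\|x\|^2$ and $\delta\le\bar\delta$. Suppose that $v^{\rm s}_\infty(x)\le M\|x\|^2$ for all $x$. Then there is a critic for which the algorithm satisfies, for all $x_0\ne0$ and all drifts,
\[
\E\sum_{k=0}^\infty\delta r_k\le(1+\bar c\,\delta^\beta)\,v^{\rm s}_\infty(x_0),
\]
where $\beta=\min\{1/4,\ r_*/(12LM)\}$. Moreover, $x_k\to0$ almost surely, and $\E\sup_k\|x_k\|^2\le\bar c\,\|x_0\|^2$.
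\end{thm}

The sampling period is fixed and does not depend on $x_0$. Continuity of $v^{\rm s}_\infty$ is not assumed. A quadratic bound on $v^{\rm s}_\infty$ is necessary for a quadratic bound on the adaptive cost, since every adaptive controller is a scheduled one.

\subsection{Adaptation Laws}

In models (A)--(C), introduce the estimate $\hat\theta_k=\hat\theta_0-\Gamma b_k$ and the function
\[
V_k(x,\hat\theta)=\max_{\theta\in\Theta}\Big[Q_k(x,\theta)+\psi_\Gamma(\theta)-\tfrac12\|\theta-\hat\theta\|^2_{\Gamma^{-1}}\Big].
\]
Completing the square in \eqref{eq:ell} gives
\[
\ell_k(\theta)+\psi_\Gamma(\theta)=V_k(x_k,\hat\theta_k)+\tfrac12\|\theta-\hat\theta_k\|^2_{\Gamma^{-1}}.
\]
This has the form of the composite Lyapunov function in \cite{KK,BOS}. The part of the adaptive control Lyapunov function is played by $V_k$, which now comes from the Bellman operator \eqref{eq:T}.

\begin{prp}\label{prp:laws}
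Step 1 can be carried out so that the following hold.
\begin{enumerate}
\item In model (A),
\begin{equation}\label{eq:lawA}
\hat\theta_{k+1}=\hat\theta_k+\delta\Gamma\tau_k-\Gamma\zeta_k.
\end{equation}
\item In model (B), the leakage $-\delta\sigma(\theta_k^*-\hat\theta_0)$ is added to \eqref{eq:lawA}, where $\theta_k^*$ maximizes $P-\ell_k-\delta\sigma\psi_\Gamma$ on $\Theta$.
\item In model (C), the law \eqref{eq:lawA} holds whenever $\|\Gamma^{-1}(\hat\theta_k-\hat\theta_0)\|\le\lambda$. Otherwise it holds after $\hat\theta_k$ has been moved to a suitable point of this ellipsoid.
\end{enumerate}
\end{prp}

\section{Case Study}\label{sec:case}

In both examples $\Theta=\U=[-1,1]$, $x_0=0$, $r=0$, $\psi=0$ and $\omega_0=1$. Assumption~\ref{asm:sys} holds for small $\delta$ by Remark~\ref{rem:scope}.

\subsection{The Rate Is Sharp}

This example adapts Cover's lower bound for sequential prediction \cite{Co}. Take model (E), $\alpha(x)=\max\{x^1,x^2\}$ and
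\[
\dot x^1=(1-u)\theta,\qquad \dot x^2=-(1+u)\theta,
\]
where superscripts denote coordinates. The scheduled input $u=\sign\theta$ keeps both coordinates nonpositive, so $v^{\rm s}\le0$.

Against an adaptive controller, let $\theta_1,\theta_2,\dots$ be independent uniform signs, and put $S=\sum_{k<N}\theta_{k+1}$. Then
\[
\alpha(x_N)=-\delta\sum_{k<N}u_k\theta_{k+1}+\delta|S|.
\]
The sum has mean zero, because $u_k$ is independent of $\theta_{k+1}$. H\"older's inequality gives
$\E|S|\ge(\E S^2)^{3/2}(\E S^4)^{-1/2}\ge\sqrt{N/3}$. Hence
\[
v^{\rm a}-v^{\rm s}\ge\sqrt{T\delta/3},
\]
and the order in Theorem~\ref{thm:main} cannot be improved in general.

\subsection{Deciding Before the Parameter Acts}

Let $a\ge0$ be Lipschitz, supported in $[0,1]$ and of integral one. Let $T\ge3$ and
\[
\dot x^1=1,\qquad\dot x^2=a(x^1)u,\qquad\dot x^3=a(x^1-2)\theta.
\]
Take model (D) with $\rho=0$, so that the parameter is a martingale. The final value $z$ of $x^2$ is fixed by time $1$, before the state carries any information on the parameter.

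\emph{Randomization is necessary.} Let $\alpha(x)=-x^2x^3-|x^2|$. The scheduled input $u\equiv\sign\theta_1$ has expected cost $-\E|\theta_1|-1\le-1$. By Theorem~\ref{thm:main}, $v^{\rm a}\le-1+O(\sqrt\delta)$. For a deterministic adaptive controller, $z$ is a fixed number, and the constant parameter $-\sign z$ gives cost $0$. Such controllers therefore lose at least $1$ against $v^{\rm s}$, whatever their memory and sampling period.

\emph{Zero-mean moves are necessary.} Let $\alpha(x)=|x^2-x^3|$, and allow constant parameters only. The scheduled input $u\equiv\theta$ has cost $0$. Every adaptive controller has expected cost at least $1$ for one of $\theta=\pm1$, since $|z-1|+|z+1|\ge2$. Thus the conclusion of Theorem~\ref{thm:main} can fail for constant parameters without a hypothesis such as that of Corollary~\ref{cor:const}.

\section{Conclusion}

For Lipschitz systems that are affine in a parameter following a convex drift model, measuring the parameter improves the finite-horizon worst-case cost by at most order $\sqrt\delta$. A concavified Bellman recursion provides the critic, and a gradient law with zero-mean jumps attains the bound. For constraint models with a quadratically bounded scheduled cost, the same construction stabilizes the system at asymptotically optimal infinite-horizon cost. Computing the critic is still dynamic programming in $n+p$ dimensions, and efficient methods for it and for the lottery remain to be developed.

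\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:dp}]
Monotonicity is clear. A function $W\in\W_K$ is jointly u.s.c., so $\A W$ is u.s.c.\ in $\theta$ as an infimum of u.s.c.\ functions. It is bounded in $\theta$ by \eqref{eq:growth} and $r\ge0$. By Assumption~\ref{asm:sys} and \eqref{eq:growth}, it is regular in $x$ with constant
\[
L\delta+(1+2L\delta)(1+L\delta)K\le K'.
\]
By Carath\'eodory's theorem and compactness, $(\cav\A W)(x,m)$ is the maximum of the expectation of $\A W(x,\cdot)$ over distributions with mean $m$ and at most $p+2$ atoms. It is bounded and u.s.c.\ in $m$.

The bracket in \eqref{eq:T} is jointly concave and u.s.c.\ in $(\theta,m)$. Hence the maximum is attained, and $\T W$ is concave and u.s.c.\ in $\theta$. It is bounded in $\theta$, since $C\ge0$ and $C(\theta,\theta)$ is bounded. Concavification and the maximization in \eqref{eq:T} are monotone and commute with adding constants, so they preserve the regularity constant. Thus $\T W\in\W_{K'}$.

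If a scheduled controller attains $\A W(x_k,\theta_{k+1})$ up to $\eps$, then Jensen's inequality gives, for every drift,
\begin{equation}\label{eq:greedy}
\E_k[\delta r_k+W(x_{k+1},\theta_{k+1})]-C_k\le\T W(x_k,\theta_k)+\eps.
\end{equation}
Conversely, let the adversary use a maximizing $m$ in \eqref{eq:T} and a distribution attaining the concavification there. Then the left side of \eqref{eq:greedy} is at least $\T W(x_k,\theta_k)$ for every controller. Apply both statements in round $k$ with $\T^{N-k-1}W$ in place of $W$, sum over $k$, and let $\eps\to0$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:step}]
\emph{Regularization.} Let $s=\|x-y\|$ and $\omega=\omega(x)$. Since $\omega(y)\le\omega+s$ and $\delta\le1$,
\[
W_k(y,\theta)+\kappa(x-y)-W_k(x,\theta)\ge Ks^2/\sqrt\delta-2K\omega s.
\]
The right side is positive for $s>2\sqrt\delta\omega$, and it is never below $-K\sqrt\delta\omega^2$. So the minimum in \eqref{eq:Q} is attained within distance $2\sqrt\delta\omega$ of $x$, and the stated bounds on $Q_k$ hold. The functions $Q_k(x,\cdot)$ and $P$ are bounded. As infima of concave u.s.c.\ functions, they are concave and u.s.c.

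\emph{Step 1 is feasible.} Given $\theta$, let $y$ attain $Q_k(x,\theta)$. This $y$ is admissible in \eqref{eq:P}, so for every $m$,
\begin{align}
P(m)-C(\theta,m)&\le\T W_{k+1}(y,\theta)+\kappa(x-y)\notag\\
&\le Q_k(x,\theta)\le\ell_k(\theta).\label{eq:pre}
\end{align}
The function $g(m)=\min_\theta[\ell_k(\theta)+C(\theta,m)]$ is finite, convex and l.s.c.\ on $\Theta$, and $P\le g$. The hypograph of $P$ and the epigraph of $g+\eta$ are convex. They are at positive distance, by semicontinuity and compactness of $\Theta$. A hyperplane therefore separates them strictly. It is not vertical, because both sets project onto $\Theta$. It is the graph of the required $\tilde\ell$.

\emph{Steps 2 and 3 are feasible.} A concave u.s.c.\ function on $\Theta$ is the infimum of its affine majorants, so $h_\vartheta$ exists. By construction,
\[
B_\vartheta(\vartheta)\le\A W_{k+1}(y,\vartheta)+\kappa(x-y)+2\eta\le\tilde\ell(\vartheta)+2\eta.
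\]
Hence $\vartheta$ does not lie in the compact convex set
\[
S_\vartheta=\{\theta\in\Theta:B_\vartheta(\theta)\ge\tilde\ell(\theta)+3\eta\},
\]
and these sets have no common point. By Helly's theorem, at most $p+1$ of them, say the $S_{\vartheta_i}$, already have no common point. Thus
\[
\max_{\theta\in\Theta}\min_i\,(B_{\vartheta_i}-\tilde\ell)(\theta)<3\eta.
\]
These functions are affine, so the minimax theorem gives weights $\pi(\vartheta_i)$ satisfying \eqref{eq:lottery}.

\emph{One period.} Fix the drawn $\vartheta$, with its $y$ and $u=u_\vartheta$, and fix the true value $\theta=\theta_{k+1}$. Put $w=X(x,u,\vartheta)-z_\vartheta$. By Assumption~\ref{asm:sys},
\[
x_{k+1}-z_\vartheta=w+\Delta,\qquad\Delta=\delta F(x,u)(\theta-\vartheta)+e,
\]
where
\[
\|e\|\le2L\delta^2\omega,\quad\|\Delta\|\le4L\delta\omega,\quad\|w\|\le(1+L\delta)\|x-y\|.
\]
Since $\|x-y\|\le2\sqrt\delta\omega$, we have
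\[
\|w\|^2\le\|x-y\|^2+12L\delta^2\omega^2,\qquad2\|w\|\|e\|\le16L\delta^2\omega^2.
\]
Expanding the square gives
\[
\|w+\Delta\|^2\le\|x-y\|^2+2\delta w^\top F(x,u)(\theta-\vartheta)+44L^2\delta^2\omega^2.
\]
After multiplication by $2K/\sqrt\delta$, this reads
\begin{equation}\label{eq:shift}
\kappa(x_{k+1}-z_\vartheta)\le\kappa(x-y)+\delta\tau_\vartheta^\top(\theta-\vartheta)+88\eta.
\end{equation}
Also $\omega(y)\le2\omega$, so the regularity of $r$ gives
\begin{equation}\label{eq:rdiff}
\delta r(x,u)\le\delta r(y,u)+8\eta.
\end{equation}

\emph{The new budget.} For the realized $x_{k+1}$, consider the affine function
\[
h_\vartheta+\kappa(x_{k+1}-z_\vartheta)+(\tilde\ell+3\eta-\bar B).
\]
Its last term is nonnegative on $\Theta$ by \eqref{eq:lottery}. Taking $y=z_\vartheta$ in \eqref{eq:Q} shows that it majorizes $Q_{k+1}(x_{k+1},\cdot)$ on $\Theta$. Its slope is $b_{k+1}$, by \eqref{eq:update} and $\nabla B_\vartheta=\nabla h_\vartheta+\delta\tau_\vartheta$. It therefore majorizes $\ell_{k+1}$. With \eqref{eq:shift} and \eqref{eq:rdiff},
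\[
\delta r_k+\ell_{k+1}(\theta)\le B_\vartheta(\theta)-\bar B(\theta)+\tilde\ell(\theta)+99\eta.
\]
Given the past, $\vartheta$ is independent of $\theta_{k+1}$. Averaging over $\vartheta$ cancels the first two terms on the right. Averaging over $\theta_{k+1}$ then gives $\tilde\ell(m_k)+99\eta$. By \eqref{eq:sandwich}, this is at most $\ell_k(\theta_k)+C_k+100\eta$, which proves \eqref{eq:step}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:main} and Proposition~\ref{prp:cert}]
Since $b_0=0$, we have $\ell_0\le\max_\theta W_0(x_0,\theta)$. Summing \eqref{eq:step} and using $\ell_N\ge Q_N(x_N,\cdot)$ gives, for any $K$-critic,
\begin{multline}\label{eq:sum}
\E\Big[\sum_{k<N}(\delta r_k-C_k)+Q_N(x_N,\theta_N)\Big]\\
\le\max_\theta W_0(x_0,\theta)+100KL^2\sqrt\delta\ \E\sum_{k<N}\delta\omega(x_k)^2.
\end{multline}
If $W_N\ge-\psi$, then $Q_N\ge-\psi$, and Proposition~\ref{prp:cert} follows.

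In Theorem~\ref{thm:main}, $\alpha-\psi\in\W_L$. Lemma~\ref{lem:dp} shows that $(W_k)$ is a $K$-critic. It also gives the formula for $v^{\rm s}$, because a scheduled controller sees $\theta_0$. By Lemma~\ref{lem:step}, $Q_N\ge\alpha-\psi-K\sqrt\delta\omega^2$. By \eqref{eq:growth}, $\omega(x_k)^2\le e^{4LT}\omega(x_0)^2$ for $k\le N$. Inserting both in \eqref{eq:sum} gives the bound with $c=K(1+100L^2T)e^{4LT}$.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Corollary~\ref{cor:const}]
In model (A), $\T=\cav\A$, and $\A(J_j-\psi_\Gamma)=J_{j+1}-\psi_\Gamma$. By induction, $W_0=J_N-\psi_\Gamma$. No controller has expected cost below $J_N(x_0,\theta)$ for a constant $\theta$. So $v^{\rm s}(x_0)$ is also a lower bound for the restricted problem, and the upper bound of Theorem~\ref{thm:main} still applies.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Theorem~\ref{thm:stab}]
Let $H_j=\T^j0$. Lemma~\ref{lem:dp} gives
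\[
0\le H_j(x,\theta)\le v^{\rm s}_\infty(x)\le M\|x\|^2.
\]
Since $\delta\sum_{i\ge0}(1-2L\delta)^{2i}>1/(4L)$, it follows from \eqref{eq:growth} that for some $j_0$ every trajectory satisfies
\begin{equation}\label{eq:lower}
\sum_{i=k}^{k+j_0-1}\delta r_i\ge\frac{r_*}{4L}\|x_k\|^2\quad\forall k.
\end{equation}
Hence $H_{j_0}(x,\theta)$ and $v^{\rm s}_\infty(x)$ are at least $r_*\|x\|^2/(4L)$.

\emph{A terminal cost that reproduces itself.} We use a decay argument familiar from receding horizon control \cite{GR}. Let $T=N\delta$ and $Y_k=H_{N+j_0-k}(x_k,\theta_k)$. By \eqref{eq:greedy}, for each $\eps>0$ some scheduled controller achieves, against every drift,
\[
\E_k[\delta r_k+Y_{k+1}]\le Y_k+\eps,\qquad k<N.
\]
Summing gives $\E\sum_{k<N}\delta r_k\le v^{\rm s}_\infty(x_0)+N\eps$. Since $r_k\ge r_*Y_k/M$, we also obtain
\[
\frac{r_*}{4L}\E\|x_N\|^2\le\E Y_N\le e^{-r_*T/M}M\|x_0\|^2+N\eps.
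\]
Put $\alpha(x)=2M\|x\|^2$. Lemma~\ref{lem:dp} and $\eps\to0$ yield
\begin{equation}\label{eq:term}
\T^N\alpha(x,\theta)\le v^{\rm s}_\infty(x)+q\|x\|^2,\quad q=\frac{8LM^2}{r_*}e^{-r_*T/M}.
\end{equation}
Choose $N=\lceil\log(1/\delta)/(12L\delta)\rceil$. Then
\[
q\le\frac{8LM^2}{r_*}\,\delta^{r_*/(12LM)},\qquad e^{3LT}\le3\delta^{-1/4}.
\]
For $\delta$ below a bound depending only on $L,M,r_*$, we have $q\le M$, and so $\T^N\alpha\le\alpha$.

\emph{A periodic critic.} Set $W_k=\T^{N-j}\alpha$, where $0\le j<N$ and $j\equiv k\pmod N$. For $j<N-1$ we have $\T W_{k+1}=W_k$. For $j=N-1$, monotonicity gives
\[
\T W_{k+1}=\T\,\T^N\alpha\le\T\alpha=W_k.
\]
By Lemma~\ref{lem:dp}, this is a nonnegative $K$-critic with $K=3(2M+1)\delta^{-1/4}$. Proposition~\ref{prp:cert} applies with $\gamma=300(2M+1)L^2\delta^{1/4}$. Reduce $\bar\delta$ so that $\gamma\le r_*/2$, and let the horizon in that proposition tend to infinity. With \eqref{eq:term} and the lower bound on $v^{\rm s}_\infty$,
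\[
\Big(1-\frac{\gamma}{r_*}\Big)\E\sum_{k\ge0}\delta r_k\le\Big(1+\frac{4Lq}{r_*}\Big)v^{\rm s}_\infty(x_0).
\]
This is the cost bound. It implies $\sum_k\|x_k\|^2<\infty$ almost surely, so $x_k\to0$. The bound on $\E\sup_k\|x_k\|^2$ follows from \eqref{eq:lower}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Proposition~\ref{prp:laws}]
In each case we give an $\tilde\ell$ satisfying \eqref{eq:sandwich}. The claim then follows from \eqref{eq:update}.

In model (A), \eqref{eq:pre} says that $P\le\ell_k$. Take $\tilde\ell=\ell_k$.

In model (B), \eqref{eq:pre} says that the concave function $D=P-\ell_k$ is at most $\delta\sigma\psi_\Gamma$. Optimality of $\theta^*=\theta_k^*$ along the segment towards any $\theta\in\Theta$ gives
\[
D(\theta)\le D(\theta^*)+\delta\sigma\nabla\psi_\Gamma(\theta^*)^\top(\theta-\theta^*).
\]
Hence the tangent $t$ of $\psi_\Gamma$ at $\theta^*$ satisfies $D\le\delta\sigma t\le\delta\sigma\psi_\Gamma$. Take $\tilde\ell=\ell_k+\delta\sigma t$, whose slope is $b_k+\delta\sigma\Gamma^{-1}(\theta^*-\hat\theta_0)$.

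In model (C), take $\tilde\ell=\ell_k$ if $\|b_k\|\le\lambda$. Otherwise write \eqref{eq:pre} as
\[
\max_{\theta,m\in\Theta}\ \min_{\|b\|\le\lambda}\big[P(m)-b^\top(m-\theta)-\ell_k(\theta)\big]\le0.
\]
The bracket is concave and u.s.c.\ in $(\theta,m)$, and affine in $b$. By the minimax theorem, a single $b$ with $\|b\|\le\lambda$ makes it nonpositive for all $\theta,m$. Let $\tilde\ell$ be the lowest affine majorant of $P$ with slope $b$. Then $\tilde\ell(m)\le\ell_k(\theta)+b^\top(m-\theta)\le\ell_k(\theta)+C(\theta,m)$.
\end{IEEEproof}

\end{document}
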